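\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Polynomial Rates in the Access Degree for Secure, Private and Secretive Multi-access Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the combinatorial multi-access network, a server holds $N$ files and every $r$-subset of $C$ caches of size $M$ serves one user. Chinnapadamala and Rajan proposed schemes for Secure and demand-Private Linear Function Retrieval (SP-LFR) in this network. We study that problem and its secretive version (SSP-LFR), in which a user must also learn nothing about the library beyond its demand. Users do not collude and files are arbitrarily long. With many caches and fixed $M/N$, the standard secretive construction has rate $r^{(1-o(1))r}$. Fix a non-integer $\delta>0$ and let $C\ge r+\lfloor\delta\rfloor$. We prove that the optimal SSP-LFR rate at $M=N/\delta$ is $\Theta(r^{\lfloor\delta\rfloor})$ for $N\ge c\,r^{\lfloor\delta\rfloor}$, and that the optimal SP-LFR rate at $M=N/(r+\delta)$ is $\Theta(r^{\lfloor\delta\rfloor-1})$ for $N\ge c\,r^{\lfloor\delta\rfloor+1}$. Here $c$ and the implied constants depend only on $\delta$. Over prime fields of size greater than $r$ we also obtain absolute constants: if $R\ge2$ and $i$ is the least integer with $\binom{r+i}{i}\ge2R$, the least SSP-LFR memory for rate $R$ is $\Theta(N/i)$, provided that $C\ge r+i$ and $N\ge iR$. The converses are cut-set bounds, valid for arbitrary schemes. The main contribution is a coded placement that meets them.
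\end{abstract}

\section{INTRODUCTION}
Coded caching \cite{MaN} fills caches before the demands are known, so that one later transmission can serve many users. In multi-access networks \cite{HKD}, each user reads several shared caches. The combinatorial topology of \cite{MKR} has one user for every $r$-subset of $C$ caches. Its optimal rate under uncoded placement is known \cite{BrE}. Coded placement does better, and the scheme of \cite{NaR} is within a constant factor of the optimum when $r=2$ and there are at least as many files as users.

Three kinds of protection have been studied for dedicated caches. Security hides the library from an eavesdropper \cite{SeT}, privacy hides each demand from the other users \cite{WaC}, and secrecy hides from each user the files that it did not request \cite{RPKP}. Key superposition \cite{YaT} provides the first two for Linear Function Retrieval (LFR) \cite{WSJTC}. With secrecy and privacy together, the dedicated-cache rate is known within a factor $9/2$ \cite{FLK}. Secrecy in cyclic multi-access networks is treated in \cite{FLLK}.

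For the combinatorial topology, Chinnapadamala and Rajan \cite{ChR} gave a Secure, Private LFR (SP-LFR) scheme and a lower bound on the memory needed for security. For large libraries they showed that, at one memory point, the scheme is within a factor of two of the best uncoded placement. They later studied secrecy in the same topology \cite{ChR2}. We ask how the optimal rate, over all schemes, depends on the access degree $r$. The next two subsections show how fast the familiar constructions grow with $r$.

\subsection{Maddah-Ali--Niesen Scheme for Multi-access Coded Caching \cite{MKR}}
This scheme indexes subfiles by the $\tau$-subsets of the caches and transmissions by the $(\tau+r)$-subsets. If $C\to\infty$ and $\tau/C\to\mu$, its rate tends to $((1-\mu)/\mu)^r$. The coded placement of \cite{NaR} keeps this rate and lowers the memory, so that $1-rM/N\to(1-\mu)^r$. The rate is zero at $M=N/r$. At the slightly smaller memory $M=N/(r+\delta)$, with $\delta>0$ fixed, we have $\mu=O(\log r/r)$ and the rate is already $r^{(1-o(1))r}$.

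\subsection{Secret Sharing in Coded Caching}
Shamir's scheme \cite{Sha} gives each party one value of a random polynomial. In \cite{ChR} it spreads the keys of each user over that user's $r$ caches. Secrecy is usually obtained by replacing the subfiles with shares of a non-perfect secret sharing scheme \cite{RPKP,ChR2}. Applied to \cite{MKR}, in the same limit, this gives
\begin{equation}\label{old}
M/N\ge\mu(1-\mu)^{-r},\qquad R=\mu^{-r}.
\end{equation}
For fixed $M/N$ the rate is again $r^{(1-o(1))r}$. In both settings the cut-set bound is only polynomial in $r$.

\subsection{Our Contribution}
We show that the cut-set bound gives the correct order in the regimes below. A secretive SP-LFR scheme is called an SSP-LFR scheme. All results concern non-colluding users and arbitrarily long files.
\begin{itemize}
\item For fixed non-integer $\delta>0$, $C\ge r+\lfloor\delta\rfloor$ and $N\ge c(\delta)r^{\lfloor\delta\rfloor}$, the optimal SSP-LFR rate at $M=N/\delta$ is $\Theta(r^{\lfloor\delta\rfloor})$. The exponent jumps each time $N/M$ crosses an integer (Theorem \ref{ssp}).
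\item In the model of \cite{ChR}, for the same $\delta$ and $C$ and for $N\ge c(\delta)r^{\lfloor\delta\rfloor+1}$, the optimal rate at $M=N/(r+\delta)$ is $\Theta(r^{\lfloor\delta\rfloor-1})$ (Theorem \ref{sp}). To our knowledge this is new even without security and privacy.
\item Let $r\to\infty$ with $\min\{N,R\}=r^{\gamma+o(1)}$ and $C\ge r+\lceil\gamma\rceil$, where $\gamma>0$ is not an integer. The least SSP-LFR memory for rate $R$ is then $(1+o(1))N/\lceil\gamma\rceil$ (Theorem \ref{mem}).
\item Over prime fields of size greater than $r$, with enough files and caches, the least SSP-LFR memory for a rate $R\ge2$ is found within an absolute constant factor, for every $r$ (Theorem \ref{univ}).
\end{itemize}
The main idea is to run Shamir's scheme for all choices of evaluation points at once and to couple the polynomials by linear constraints. This reduces access degree $r$ to access degrees at most $\lfloor\delta\rfloor$.

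\subsection{Paper Organisation}
Section II defines the problem, and Section III gives an example and the converse bounds. Section IV constructs the main code. Section V adds security, privacy and secrecy. Section VI improves one ingredient, for use in Theorem \ref{univ} only. Section VII states the theorems and Section VIII concludes.

\textit{Notations:} We write $[n]=\{1,\dots,n\}$, $\ZZ_n$ for the integers modulo $n$, and $\one{\cdot}$ for an indicator. The set of $r$-subsets of $[C]$ is $\Omega_r$. A subset is identified with its indicator vector when needed.

\section{Problem Setting}
Let $p$ be a prime; in \cite{ChR}, $p=2$. The files $W=(W_1,\dots,W_N)$, $N\ge2$, are independent and uniform on $\FF_p^F$. Entropies are to base $p$. There are $K=\binom Cr$ users, indexed by $g\in\Omega_r$.

\textit{Placement Phase}: Using $W$ and private randomness, the server stores $Z_c$, of at most $MF$ symbols, in cache $c$. User $g$ reads $Z_g=(Z_c)_{c\in g}$.

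\textit{Delivery Phase}: The demands $\mathbf d_g\in\FF_p^N$ are uniform and independent of each other and of everything above. User $g$ wants $B_g=\mathbf d_g\cdot W=\sum_nd_{g,n}W_n$. Given $\mathbf d=(\mathbf d_g)$, the server broadcasts $X$, of at most $RF$ symbols. The conditions, for every $g$, are:
\begin{itemize}
\item \textit{Correctness}: $H(B_g\mid X,\mathbf d_g,Z_g)=0$.
\item \textit{Security}: $I(W;X)=0$.
\item \textit{Privacy}: $I((\mathbf d_h)_{h\ne g};X,Z_g\mid\mathbf d_g,W)=0$.
\item \textit{Secrecy}: $I(W;X,Z_g\mid B_g,\mathbf d)=0$.
\end{itemize}
An SP-LFR scheme meets the first three conditions and an SSP-LFR scheme meets all four. Our privacy condition implies that of \cite{ChR}. Our converses do not use privacy, so the results hold under either definition.

A pair $(M,R)$ is achievable if it is a limit of pairs attained by schemes. The least achievable rates at memory $M$ are $R^*_{SP}(M)$ and $R^*_{SSP}(M)$. The infimum of the memories at which SSP-LFR achieves some rate at most $R\in[1,\infty]$ is $M^*_{SSP}(R)$.

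\section{Motivating Example and Conditions on Cache Memory}
\begin{exmp}
Let the data be a polynomial $P(x)=v_1x^{r+1}+v_0x^r+\cdots$, and let cache $c$ store $P(\omega_c)$, for distinct points $\omega_c$. By linearity, user $g$ need only be able to decode when its own $r$ values are zero. In that case, at any other point $z$,
\[
\frac{P(z)}{\prod_{c\in g}(z-\omega_c)}=(v_0+zv_1)+\sum_{c\in g}\omega_cv_1 .
\]
Each term on the right involves at most one cache, so it can be delivered as in a dedicated-cache network. If every cache stores a fraction $1/t$ of $v_1$, this costs a rate of order $t$. We take $t$ to be a large multiple of $r$, so that $r$ caches reveal little of $v_1$.

For the left side, use one polynomial for every choice of $\omega$ and regard $y_c=z-\omega_c$ as variables. The denominator is then a monomial, different for each user, and dividing by it shifts the coefficients of $P(z)$. A fixed pattern of zeros among those coefficients appears to each user in a different place, as if each user had a cache of its own. Section IV combines these two observations.
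\end{exmp}

The following bounds are cut-set arguments of the kind used in \cite{MaN,RPKP,NaR}. We claim no novelty for them.
\begin{prop}\label{cut}
Let $0\le i\le C-r$ and $K_i=\binom{r+i}{i}$. Correctness implies
\begin{equation}\label{cut1}
N\le(r+i)M+\lceil N/K_i\rceil R,
\end{equation}
and correctness together with secrecy implies
\begin{equation}\label{cut2}
N-1\le iM+\lfloor(N-1)/K_i\rfloor R .
\end{equation}
\end{prop}
\textit{Proof}: Choose $\ell=\lceil N/K_i\rceil$ demand vectors in which the $K_i$ users inside $[r+i]$ together request every file. Let user $g=[r]$ request $W_1$ in the first of them. The broadcasts $X_1,\dots,X_\ell$ and the caches $Z_1,\dots,Z_{r+i}$ determine $W$, which gives \eqref{cut1}. With secrecy,
\[
(N-1)F=H(W\mid W_1,Z_g,X_1)\le H(Z_{r+1},\dots,Z_{r+i},X_2,\dots,X_\ell).
\]
Since $\ell-1=\lfloor(N-1)/K_i\rfloor$, this gives \eqref{cut2}. \hfill$\square$

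\section{POLYNOMIAL CODE}
Throughout, $\FF$ is a sufficiently large finite field of characteristic $p$. A \emph{$(\nu,m,\rho)$ code} for access degree $r$ consists of a $\nu$-dimensional space $V$ and linear maps
\[
E_c:V\to\FF^m,\qquad A_h:V\to\FF^\rho,\qquad D_g:\FF^\rho\to V
\]
for $c\in[C]$ and $g,h\in\Omega_r$, such that
\begin{equation}\label{code}
D_gA_hv=\one{g=h}\,v\qquad\text{for all }v\in\mathcal K_g:=\bigcap_{c\in g}\ker E_c .
\end{equation}
Cache $c$ will store $E_c$ of every file, and the server will send the sum over $h$ of $A_h$ applied to the demand of user $h$. It suffices to obtain $\one{g=h}\Psi_g(v)$ on the right of \eqref{code}, with $\Psi_g$ linear and injective on $\mathcal K_g$, because $D_g$ can be composed with a left inverse.

An \emph{auxiliary code} with parameters $(t;\rho_0,\dots,\rho_a)$ is one placement $(V',E'_c)$, with caches of dimension $\dim V'/t$, that supports every access degree $\ell\le a$. That is, for each such $\ell$ there are maps $A'_J,D'_J$, $|J|=\ell$, forming a code with broadcast dimension $\rho_\ell\dim V'$. For $\ell=0$ we use identity maps, so $\rho_0=1$. The first lemma is the scheme of \cite{MKR} in the product indexing of \cite{YCTC,SZG}.

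\begin{lem}\label{unc}
For any finite ordered set $I$ of caches and any integer $t\ge2$, there is an auxiliary code with $\rho_\ell=(t-1)^\ell$ for all $\ell\le|I|$.
\end{lem}
\textit{Proof}: Let $V'$ be the space of functions $v:\ZZ_t^I\to\FF$, and let $E'_c$ be restriction to $\{\theta:\theta_c=0\}$. For $b\in(\ZZ_t\setminus\{0\})^\ell$, let $b_J$ be $b$ written in order on $J$, with zeros elsewhere. Put $A'_Jv=(v(\theta+b_J))_{\theta,b}$.

Suppose that $E'_cv=0$ for all $c\in J_0$, where $|J_0|=\ell$. The decoder reads the entries for which $\theta$ vanishes on $J_0$. If $J\ne J_0$, then $\theta+b_J$ has a zero in $J_0\setminus J$, so all these entries vanish. If $J=J_0$, they list $v$ at all points with no zero in $J_0$, and hence determine $v$. \hfill$\square$

For $y\in(\FF^*)^C$, write $y^g=\prod_{c\in g}y_c$. The next lemma treats multiplication by $y^g$ as a shift of monomials, a device familiar from interference alignment \cite{CaJ}.

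\begin{lem}\label{shift}
For any integer $s\ge2$ there is a finite set $\Xi$ with the following property. The space $\mathcal E$ of functions $(\FF^*)^C\times\Xi\to\FF$ has a subspace $\mathcal N$ of codimension $\dim\mathcal E/s$, and there are linear maps $a_h:\mathcal E\to\mathcal E^{s-1}$ and $b_g:\mathcal E^{s-1}\to\mathcal E$, such that
\[
b_ga_he=\one{g=h}\,e\qquad\text{whenever }y^ge\in\mathcal N .
\]
\end{lem}
\textit{Proof}: Let $G=\ZZ_{|\FF|-1}^C$ and $\Xi=\ZZ_s^G$. Distinct users are distinct elements of $G$. Every $e\in\mathcal E$ has a unique expansion $e(y,\xi)=\sum_{\alpha\in G}y^\alpha e_\alpha(\xi)$. Define $\mathcal N$ by requiring $e_\alpha(\xi)=0$ whenever $\xi_\alpha=0$.

Then $y^ge\in\mathcal N$ means that $e_\alpha(\xi)=0$ whenever $\xi_{\alpha+g}=0$. In the code of Lemma \ref{unc} with $I=G$, $t=s$ and $\ell=1$, this says that $e_\alpha$ is in the kernel of cache $\alpha+g$. Let $a_h$ and $b_g$ act on the component $\alpha$ as $A'_{\{\alpha+h\}}$ and $D'_{\{\alpha+g\}}$. \hfill$\square$

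We now construct the main code. Fix integers $j\ge1$ and $s\ge2$, and put $a=\min\{j-1,r\}$. Fix an auxiliary code on $[C]$ with parameters $(t;\rho_0,\dots,\rho_a)$, and a set $\mathcal Z\subset\FF$ of $j$ points. Let $\Lambda$ be the set of $\omega\in(\FF\setminus\mathcal Z)^C$ with distinct coordinates. Given $\epsilon>0$, take $\FF$ so large that $(|\FF|-1)^C\le(1+\epsilon)|\Lambda|$.

For $z\in\mathcal Z$ and a function $\varphi$ on $\Lambda\times\Xi$, define a function on $(\FF^*)^C\times\Xi$ by
\[
(\iota_z\varphi)(y,\xi)=
\begin{cases}\varphi(\omega,\xi)&\text{if }\omega:=(z-y_c)_{c\in[C]}\in\Lambda,\\0&\text{otherwise.}\end{cases}
\]
The map $\iota_z$ is linear and injective. We apply $\iota_z,a_h,b_g$ to vector-valued functions coordinate by coordinate, and we apply $E'_c,A'_J,D'_J$ to the values of such functions. Maps of the first kind commute with maps of the second kind.

\textit{Placement Phase}: Consider families $P=(P_{\omega,\xi})_{(\omega,\xi)\in\Lambda\times\Xi}$ of polynomials of degree less than $r+j$ with coefficients in $V'$. Write $P(z)$ for the function $(\omega,\xi)\mapsto P_{\omega,\xi}(z)$, and $v_k(\omega,\xi)$ for the coefficient of $x^{r+k}$. Define
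\begin{gather}
V=\{P:\ \iota_z(P(z))\in\mathcal N\otimes V'\text{ for all }z\in\mathcal Z\},\label{V}\\
E_cP=\big(P_{\omega,\xi}(\omega_c),\ E'_cv_1(\omega,\xi),\dots,E'_cv_{j-1}(\omega,\xi)\big)_{\omega,\xi}.\label{E}
\end{gather}

\textit{Cache Memory}: Measure dimensions in units of $|\Lambda||\Xi|\dim V'$. The space of all families has dimension $r+j$, and each constraint in \eqref{V} removes at most $(1+\epsilon)/s$. Hence
\begin{equation}\label{size}
\nu\ge r+j-(1+\epsilon)j/s,\qquad m=1+(j-1)/t .
\end{equation}

\textit{Delivery Phase}: For $J\subseteq[C]$, let $H_{k,J}(z,\omega)$ be the sum of all monomials of degree $k$ in $z$ and $(\omega_c)_{c\in J}$ in which every $\omega_c$, $c\in J$, occurs. Put
\[
(T_{z,J}P)(\omega,\xi)=\sum_{k=|J|}^{j-1}H_{k,J}(z,\omega)\,v_k(\omega,\xi).
\]
This map does not refer to any user. Define
\begin{equation}\label{A}
A_hP=\Big(a_h\,\iota_z\sum_{J\subseteq[C],\,|J|=\ell}A'_JT_{z,J}P\Big)_{z\in\mathcal Z,\ 0\le\ell\le a}.
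\end{equation}
In the same units,
\begin{equation}\label{rho}
\rho\le(1+\epsilon)\,j(s-1)(\rho_0+\dots+\rho_a).
\end{equation}

\textit{Correctness}: Let $P\in\mathcal K_g$. By \eqref{E}, $P_{\omega,\xi}$ vanishes at the distinct points $\omega_c$, $c\in g$. Therefore
\[
P_{\omega,\xi}(x)=Q_{\omega,\xi}(x)\prod_{c\in g}(x-\omega_c),\qquad\deg Q_{\omega,\xi}<j .
\]
Expand each $1/(x-\omega_c)$ in powers of $1/x$. This shows that the polynomial part of $x^{r+k}/\prod_{c\in g}(x-\omega_c)$ is the sum of all monomials of degree $k$ in $x$ and $(\omega_c)_{c\in g}$. Grouping these monomials by the set of variables $\omega_c$ that they contain gives
\begin{equation}\label{Q}
Q(z)=\sum_{J\subseteq g,\,|J|\le a}T_{z,J}P .
\end{equation}

The decoder applies three linear steps to $A_hP$, none of which depends on $h$.
\begin{enumerate}
\item For each $J_0\subseteq g$ of size $\ell\le a$, apply $D'_{J_0}$ to the component $(z,\ell)$ of \eqref{A}. If $\ell\ge1$, every $T_{z,J}P$ in that component involves only $v_1,\dots,v_{j-1}$. By \eqref{E}, its values lie in $\ker E'_c$ for all $c\in J_0$. The result is therefore $a_h\iota_zT_{z,J_0}P$. For $\ell=0$ the same holds trivially.
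\item Add these results over $J_0$. By \eqref{Q}, the sum is $a_h\iota_z(Q(z))$.
\item Apply $b_g$. Since $y_c=z-\omega_c$, we have $y^g\iota_z(Q(z))=\iota_z(P(z))$, which lies in $\mathcal N\otimes V'$ by \eqref{V}. By Lemma \ref{shift}, the result is $\one{g=h}\,\iota_z(Q(z))$.
\end{enumerate}
The values of $Q$ at the $j$ points of $\mathcal Z$ determine $Q$, and hence $P$. So we have a code for access degree $r$ with the parameters \eqref{size} and \eqref{rho}.

\section{SP-LFR AND SSP-LFR SCHEMES}
For secrecy, each user must receive the part of a key that its decoder needs, and no more. The next lemma does this at a cost independent of $r$ and $C$. It uses Shamir's scheme over a commutative ring \cite{DeF}, together with the idea of \cite{AARV,ApA} of indexing the pieces of a long secret by functions; see also \cite{ABFNP}. Fix $\lambda_1,\dots,\lambda_C\in\FF^*$ with distinct squares.

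\begin{lem}\label{key}
Let $D_g$, $g\in\Omega_r$, be linear maps on $\FF^\rho$. For a suitable finite set $\mathcal H$, a batch $\kappa'\in(\FF^\rho)^{\mathcal H}$ can be randomly encoded into $C$ shares of $6\rho|\mathcal H|$ symbols each, with the following property. The shares in $g$ determine $(D_g\kappa'(\eta))_{\eta\in\mathcal H}$, and their distribution depends on $\kappa'$ only through this tuple.
\end{lem}
\textit{Proof}: Let $U=\FF^\rho\oplus\FF^\rho$, let $\mathcal H$ be the set of functions $\eta:\ZZ_2^C\to GL(U)$, and let $\mathcal M=U^{\mathcal H}$. Define commuting involutions $\sigma_c$ of $\mathcal M$ by $(\sigma_ce)(\eta)=e(\eta(\cdot+\{c\}))$. Put $\sigma^g=\prod_{c\in g}\sigma_c$ and $\alpha_c=\lambda_c\sigma_c$. For $c\ne c'$ the operator $\alpha_c-\alpha_{c'}$ is invertible, since its product with $\alpha_c+\alpha_{c'}$ is $\lambda_c^2-\lambda_{c'}^2$.

To \emph{share a pair} $(u,w)\in\mathcal M^2$, draw independent uniform $k_1,\dots,k_{r-1}\in\mathcal M$ and give cache $c$
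\[
w+\alpha_ck_1+\dots+\alpha_c^{r-1}k_{r-1}+\alpha_c^ru .
\]
Reduce this polynomial modulo $\prod_{c\in g}(x-\alpha_c)$. The remainder has constant term $w+\varepsilon_g\sigma^gu$, where $\varepsilon_g=-\prod_{c\in g}(-\lambda_c)\ne0$. Its other coefficients are uniform and independent of $(u,w)$. The Vandermonde matrix of $(\alpha_c)_{c\in g}$ is invertible. So the shares in $g$ are equivalent to $w+\varepsilon_g\sigma^gu$ together with independent noise.

Fix a $\rho$-dimensional subspace $U_0\subset U$. Let $U_g$ be the direct sum of $\ker D_g$ in the first summand of $U$ and a subspace of dimension $\operatorname{rank}D_g$ in the second. Then $\dim U_g=\rho$, so there is $\psi\in\mathcal H$ with $\psi(g)U_0=U_g$ for all $g$. With $\eta\psi$ the pointwise product, define
\begin{gather*}
(Se)(\eta)=e(\eta\psi),\qquad(S'e)(\eta)=\eta(0)^{-1}e(\eta),\\
\mathcal M_0=\{e:e(\eta)\in\eta(0)U_0\text{ for all }\eta\}.
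\end{gather*}
The space $S\sigma^g\mathcal M_0$ is defined by the conditions $e(\eta)\in\eta(g)U_g$. The operator $\sigma^gS'\sigma^g$ multiplies $e(\eta)$ by $\eta(g)^{-1}$. Hence
\begin{equation}\label{chain}
\sigma^gS'\sigma^gS\sigma^g\mathcal M_0=U_g^{\mathcal H}.
\end{equation}

Draw independent uniform $e_0\in\mathcal M_0$ and $e_1,e_2\in\mathcal M$. Independently share the pairs $(e_0,e_1)$, $(Se_1,e_2)$ and $(S'e_2,(\kappa',0))$. The first two values learned by $g$ are uniform and independent of $(e_0,\kappa')$. Given them, the third is equivalent to
\[
(\kappa',0)+\varepsilon_g^3\,\sigma^gS'\sigma^gS\sigma^ge_0 .
\]
By \eqref{chain}, this is uniform on the coset $(\kappa',0)+U_g^{\mathcal H}$. That coset and the tuple $(D_g\kappa'(\eta))_\eta$ determine each other. \hfill$\square$

Now take any $(\nu,m,\rho)$ code over a field with $|\FF|>\max\{K,2C\}$. For the SP-LFR scheme, let $f=\nu$ and let $\Phi:V\to\FF^f$ be an isomorphism.

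For the SSP-LFR scheme, suppose that $f=\nu-rm>0$. Choose a linear map $\Phi:V\to\FF^f$ whose restriction to every $\mathcal K_g$ is onto. Such a map can be built one coordinate at a time. Indeed, $\dim\mathcal K_g\ge f$, so each new coordinate need only avoid $K<|\FF|$ proper subspaces of the dual of $V$.

Files are cut into segments in $\FF^f$, whose number is a multiple of $|\mathcal H|$. We describe one segment and still call it $W_n$. The masks $\mathbf p_{g,c}$ below are common to all segments. All other randomness is fresh for each segment, or for each batch in Lemma \ref{key}. The use of masks and superposed keys follows \cite{YaT,ChR}.

\textit{Placement Phase}: Draw $\tilde W_n$ uniformly from $\Phi^{-1}(W_n)$. For a family $\mathbf e=(\mathbf e_h)_{h\in\Omega_r}$ of vectors in $\FF^N$, write
\[
\mathcal X(\mathbf e)=\sum_hA_h(\mathbf e_h\cdot\tilde W).
\]
The server independently draws the following.
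\begin{itemize}
\item Uniform masks $\mathbf p_{h,c}\in\FF^N$ for $c\in h$. Let $\mathbf p^{(c)}$ be the family with entry $\mathbf p_{h,c}$ if $c\in h$, and zero otherwise.
\item A uniform polynomial $\kappa(x)$ of degree less than $r$ with coefficients in $\FF^\rho$. Lagrange interpolation gives $\kappa(0)=\sum_{c\in g}\zeta_{g,c}\kappa(\lambda_c)$, with fixed nonzero scalars $\zeta_{g,c}$.
\item For SSP-LFR, a uniform $\kappa'\in\FF^\rho$. For SP-LFR, $\kappa'=0$.
\end{itemize}
Cache $c$ stores
\[
(E_c\tilde W_n)_{n\in[N]},\qquad\mathbf p^{(c)},\qquad G_c=\mathcal X(\mathbf p^{(c)})+\kappa(\lambda_c).
\]
For SSP-LFR it also stores its share of $\kappa'$ from Lemma \ref{key}, applied to the decoders $D_g$.

\textit{Delivery Phase}: The server sends
\[
\mathbf q_g=\mathbf d_g+\sum_{c\in g}\zeta_{g,c}\mathbf p_{g,c}\quad(g\in\Omega_r),\qquad Y=\mathcal X(\mathbf q)+\kappa(0)+\kappa' .
\]

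\textit{Cache Memory}: The masks and $\mathbf q$ have negligible size as $F\to\infty$. The two schemes therefore achieve
\begin{equation}\label{pairs}
(M,R)_{SP}=\Big(\frac{Nm+\rho}{\nu},\frac\rho\nu\Big),\qquad
(M,R)_{SSP}=\Big(\frac{Nm+7\rho}{\nu-rm},\frac{\rho}{\nu-rm}\Big).
\end{equation}

\textit{Correctness}: User $g$ knows the family $\mathbf e=\mathbf q-\sum_{c\in g}\zeta_{g,c}\mathbf p^{(c)}$, which has $\mathbf e_g=\mathbf d_g$. It computes
\[
Y_g=Y-\sum_{c\in g}\zeta_{g,c}G_c=\mathcal X(\mathbf e)+\kappa'.
\]
Since it knows $D_g\kappa'$, it obtains
\begin{equation}\label{dec}
D_gY_g-D_g\kappa'=\mathbf d_g\cdot\tilde W+\sum_h\big(D_gA_h-\one{g=h}\,\mathrm{id}\big)(\mathbf e_h\cdot\tilde W).
\end{equation}
By \eqref{code}, each operator in the sum vanishes on $\mathcal K_g$, so it factors through $(E_c)_{c\in g}$. The user computes the sum from its caches, subtracts it, and applies $\Phi$ to get $B_g$.

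\textit{Privacy}: The view of user $g$ is a function of $\mathbf q$, the masks $(\mathbf p^{(c)})_{c\in g}$, $\tilde W$, the keys and their shares. Condition on $\mathbf d$ and on all of these except $\mathbf q$. Then $\mathbf q_g$ depends on $\mathbf d$ only through $\mathbf d_g$. Every other $\mathbf q_h$ contains its own unconditioned mask $\mathbf p_{h,c}$, with $c\in h\setminus g$. These $\mathbf q_h$ are thus independent and uniform, whatever the other demands are.

\textit{Security}: Given $(W,\mathbf d)$, the masks make $\mathbf q$ uniform, and $\kappa(0)$ makes $Y$ uniform and independent of $\mathbf q$.

\textit{Secrecy} (SSP-LFR): Fix $\mathbf d$ and all the masks. The view of user $g$ is equivalent to the values $E_c\tilde W_n$ and $G_c$ for $c\in g$, the vector $Y_g$, and its shares of $\kappa'$. The $G_c$ and $Y_g$ are jointly uniform and independent of $\tilde W$, because $(\kappa(\lambda_c))_{c\in g}$ and $\kappa'$ are. Given these and $\tilde W$, the distribution of the shares depends only on $D_g\kappa'$. By \eqref{dec}, the distribution of the whole view therefore depends on $\tilde W$ only through $(E_c\tilde W_n)_{c\in g,n\in[N]}$ and $\mathbf d_g\cdot\tilde W$.

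Let $\Gamma_g:\FF^f\to\mathcal K_g$ be a linear right inverse of $\Phi$. Then $\tilde W_n=\Gamma_gW_n+O_n$, where the $O_n$ are uniform on $\ker\Phi$ and independent of $W$. The two quantities above equal $(E_cO_n)$ and $\Gamma_gB_g+\mathbf d_g\cdot O$. They depend on $W$ only through $B_g$.

\section{IMPROVED AUXILIARY CODE}
When $j$ is large, the factor $(t-1)^\ell$ in Lemma \ref{unc} is too costly. The following code replaces it. Its rank estimate is in the spirit of the low rank of the Hamiltonian cycle matrix of Raz and Spieker \cite{RaS}.

\begin{lem}\label{imp}
If $p>r$ and $t\ge r$, there is an auxiliary code on $[C]$ with $\rho_\ell\le(60t/\ell)^\ell$ for $1\le\ell\le r$.
\end{lem}
\textit{Proof}:

\textit{Placement Phase}: Let $\mathcal R=\FF[x_{c,k}:c\in[C],k\in[t]]/(x_{c,k}^p)$. The operators $\partial_{c,k}=-\partial/\partial x_{c,k}$ are well defined on $\mathcal R$, and
\begin{equation}\label{weyl}
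x_{c,k}\partial_{c',k'}=\partial_{c',k'}x_{c,k}+\one{c=c',k=k'}.
\end{equation}
For $w\in\mathcal R^t$, cache $c$ stores $E'_cw=\sum_kx_{c,k}w_k$.

\textit{Delivery Phase}: Fix $\ell$ and a colouring $[C]\to[\ell]$. We first serve only the \emph{rainbow} sets $J$, which have exactly one element $J_u$ of each colour $u$. Define a tensor with slots $0,\dots,\ell$ by
\[
Y_J(k_0,\dots,k_\ell)=\partial_{J_1,k_1}\cdots\partial_{J_\ell,k_\ell}w_{k_0}.
\]
A permutation $\pi$ acts on $(\FF^t)^{\otimes(\ell+1)}$ by moving slot $u$ to slot $\pi(u)$. Let $\Theta$ be the sum of the $\ell!$ cycles of length $\ell+1$, and put $A'_Jw=\Theta Y_J$.

\textit{Correctness}: A rainbow set $g$ multiplies the received tensor by $x_{g_1,k_1}\cdots x_{g_\ell,k_\ell}$ and sums over $k_1,\dots,k_\ell$. Let $E'_cw=0$ for $c\in g$, and consider the cycle $0\to u_1\to\dots\to u_\ell\to0$. In its term, slot $0$ of $Y_J$ is summed against the variables of $g_{u_1}$, slot $u_1$ against those of $g_{u_2}$, and so on. The only element of $J$ that can equal $g_{u_1}$ is $J_{u_1}$. So by \eqref{weyl} the first summation gives
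\[
\one{J_{u_1}=g_{u_1}}\Big(\prod_{u\ne u_1}\partial_{J_u,k_u}\Big)w_{k_{u_1}} .
\]
This has the original form, with slot $u_1$ in place of slot $0$. Repeating the step gives $\one{J=g}w$. The sum over all cycles is $\ell!\,\one{J=g}w$, and $\ell!\ne0$ in $\FF$.

\textit{Rate}: For $I\subseteq[\ell]$, let $\mathrm{Alt}_I$ be the signed sum of the permutations of $I$. Let $\mathrm{Sym}_{I^c}$ be the sum of the permutations of $\{0,\dots,\ell\}\setminus I$. Then
\[
\Theta=\sum_{I\subseteq[\ell]}(-1)^{|I|}\,\mathrm{Alt}_I\,\mathrm{Sym}_{I^c}.
\]
To see this, note that a permutation occurs in the term $I$ exactly when $I$ is a union of its cycles avoiding $0$. Its sign there is $(-1)^{\text{number of those cycles}}$. These signs cancel unless no cycle avoids $0$.

The term $I$ has rank at most $\binom t{|I|}\binom{t+\ell-|I|}{\ell+1-|I|}\le2^\ell(2t)^{\ell+1}/(\ell+1)!$. Hence $\operatorname{rank}\Theta/t\le(8t)^\ell/\ell!$.

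Every $\ell$-set is rainbow for exactly $n_\ell=\ell!\,\ell^{C-\ell}$ of the $\ell^C$ colourings. Let $V'$ consist of $\prod_{\ell=1}^rn_\ell$ copies of $\mathcal R^t$, each cached as above. For access degree $\ell$, encode every group of $n_\ell$ copies by an MDS code of length $\ell^C$ over $\FF$. This commutes with the maps $E'_c$. Serve one coded symbol under each colouring, with $A'_J$ zero on that symbol if $J$ is not rainbow. Each $\ell$-set then recovers $n_\ell$ coded symbols, which suffice. Therefore
\[
\rho_\ell\le\frac{\ell^\ell}{\ell!}\cdot\frac{(8t)^\ell}{\ell!}\le(8e^2t/\ell)^\ell\le(60t/\ell)^\ell .
\]
\hfill$\square$

\section{MAIN RESULTS}
Theorems \ref{ach} to \ref{mem} hold for every prime $p$, including $p=2$.

\begin{thm}\label{ach}
Let $j\ge1$ and $s,t\ge2$ be integers, and put
\[
m=1+\frac{j-1}t,\qquad f=j-\frac js-\frac{r(j-1)}t,\qquad\rho=j(s-1)t^{j-1}.
\]
If $f>0$, then for every $N$ and every $C\ge r$ the following pairs are achievable:
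\[
(M,R)_{SSP}=\Big(\frac{Nm+7\rho}f,\frac\rho f\Big),\qquad
(M,R)_{SP}=\Big(\frac{Nm+\rho}{rm+f},\frac\rho{rm+f}\Big).
\]
\end{thm}
\textit{Proof}: Use Lemma \ref{unc} in the code of Section IV, and note that $\sum_{\ell<j}(t-1)^\ell\le t^{j-1}$. Substitute \eqref{size} and \eqref{rho} in \eqref{pairs}, and let $\epsilon\to0$. \hfill$\square$

With $t=rs$, these parameters satisfy
\begin{equation}\label{par}
m\le1+\frac{j-1}s,\qquad f=j-\frac{2j-1}s,\qquad\rho\le js^jr^{j-1}.
\end{equation}
In particular, $f/m\to j$ as $s\to\infty$, uniformly in $r$.

\begin{thm}\label{ssp}
Let $\delta>0$ be a non-integer and let $i=\lfloor\delta\rfloor$. There is a constant $c$, depending only on $\delta$, such that for all $r\ge1$, $C\ge r+i$ and $N\ge c\,r^i$,
\[
c^{-1}r^i\le R^*_{SSP}(N/\delta)\le c\,r^i .
\]
\end{thm}
\textit{Proof}: Let $j=i+1$ and $\delta'=(\delta+j)/2$. By \eqref{par}, some $s$ depending only on $\delta$ gives $f/m\ge\delta'$. The SSP-LFR rate in Theorem \ref{ach} is then at most $c_1r^i$, where $c_1=js^j/\delta$. The memory is at most $N/\delta'+7c_1r^i$. This is at most $N/\delta$ when $N\ge7c_1r^i/(1/\delta-1/\delta')$.

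For the converse, \eqref{cut2} and $K_i\ge r^i/i!$ give
\[
R\ge K_i\Big(1-\frac{iN}{\delta(N-1)}\Big)\ge\frac{r^i}{2\,i!}\Big(1-\frac i\delta\Big),
\]
once $N$ exceeds a constant depending on $\delta$. \hfill$\square$

\begin{rem}
The order of the condition on $N$ cannot be improved. If $C\ge r+i$ and $\delta/(\delta-i)<N\le\binom{r+i}i$, then \eqref{cut2} rules out every SSP-LFR scheme with $M=N/\delta$, whatever its rate.
\end{rem}

\begin{thm}\label{sp}
Let $\delta>0$ be a non-integer and let $i=\lfloor\delta\rfloor$. There is a constant $c$, depending only on $\delta$, such that for all $r\ge1$, $C\ge r+i$ and $N\ge c\,r^{i+1}$,
\[
c^{-1}r^{i-1}\le R^*_{SP}\Big(\frac N{r+\delta}\Big)\le c\,r^{i-1}.
\]
The same bounds hold without security and privacy.
\end{thm}
\textit{Proof}: Take $j,\delta',s$ as in the previous proof. The SP-LFR rate in Theorem \ref{ach} is at most $js^jr^{i-1}$, and the memory is at most $N/(r+\delta')+js^jr^{i-1}$. Since
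\[
\frac N{r+\delta}-\frac N{r+\delta'}\ge\frac{N(\delta'-\delta)}{(j+1)^2r^2},
\]
this memory is at most $N/(r+\delta)$ when $c$ is large enough.

For large $c$ we also have $N\ge(2r)^i\ge K_i$, so $\lceil N/K_i\rceil\le2N/K_i$. Then \eqref{cut1} gives $R\ge K_i(\delta-i)/(2(r+\delta))$. This is at least a positive constant, depending on $\delta$, times $r^{i-1}$. \hfill$\square$

The next theorem gives the leading constant of the memory. Its case $R=\infty$ gives the least memory at which any scheme exists, the secretive counterpart of the condition on cache memory in \cite{ChR}.

\begin{thm}\label{mem}
Let $\gamma>0$ be a non-integer. If $r\to\infty$ with $C\ge r+\lceil\gamma\rceil$ and $\min\{N,R\}=r^{\gamma+o(1)}$, then
\[
M^*_{SSP}(R)=(1+o(1))\frac N{\lceil\gamma\rceil}.
\]
\end{thm}
\textit{Proof}: Let $j=\lceil\gamma\rceil$. Then $N\to\infty$ and $\min\{N,R\}=o(K_j)$. In \eqref{cut2} with $i=j$, the last term is zero if $N\le K_j$, and is $o(N)$ otherwise. Thus $jM\ge(1-o(1))N$.

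For fixed large $s$, \eqref{par} gives rate $O(r^{j-1})=o(\min\{N,R\})$ and memory $Nm/f+o(N)$. Finally, $m/f\to1/j$ as $s\to\infty$. \hfill$\square$

\begin{thm}\label{univ}
Let $p>r$ and $2\le R<\infty$, and let $i$ be the least integer with $\binom{r+i}i\ge2R$. If $C\ge r+i$ and $N\ge iR$, then
\[
\frac N{4i}\le M^*_{SSP}(R)\le c_0\frac Ni ,
\]
where $c_0$ is an absolute constant.
\end{thm}
\textit{Proof}: See the Appendix.

\begin{exmp}\label{two}
With $j=1$, Theorem \ref{ach} gives the SSP-LFR pairs
\[
(M,R)=\Big(\frac s{s-1}N+7s,\ s\Big),\qquad s=2,3,\dots,
\]
for every $C$ and $r$. In particular, $(2N+14,2)$ is achievable, while \eqref{cut2} with $i=0$ shows that $R\ge1$ always. For $r=10$ and $N\ge7$ this memory is at most $4N$. In \eqref{old}, such a memory forces $\mu<1/4$, and hence a rate above $10^6$.
\end{exmp}

\section{CONCLUSION}
For large libraries and enough caches, we found the order of the optimal rate, uniformly in $r$ and $C$, at $M=N/\delta$ with secrecy and at $M=N/(r+\delta)$ without it, for every fixed non-integer $\delta>0$. In both cases the cut-set bound is tight up to a constant, and the super-exponential rates of the subset-based schemes can be avoided.

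At integer $\delta$, our upper and lower bounds differ by a factor of order $r$. The schemes need files whose length is at least doubly exponential in $C$, and we have not optimised the constants. Secrecy against colluding users, and Theorem \ref{univ} for $p\le r$, are left open.

\appendix
\begin{center}\textbf{Proof of Theorem \ref{univ}}\end{center}
Since $R\le K_i/2$, \eqref{cut2} gives $iM\ge(N-1)/2\ge N/4$.

For the upper bound let $L=5760$. If $i\le L$, the pair $(2N+14,2)$ of Example \ref{two} has memory at most $9N\le9LN/i$.

Suppose now that $i>L$. Let $j=\lfloor(i-1)/L\rfloor$, so that $j\ge1$ and $j\ge i/(2L)$. Put $u=\min\{r,j\}$ and $b=\max\{r,j\}$. Use the code of Section IV with $s=4$, $t=4b$ and the auxiliary code of Lemma \ref{imp}. In the limit $\epsilon\to0$, \eqref{size} gives $m\le5/4$ and $\nu-rm\ge j/2$.

The quantity $(240b/\ell)^\ell$ increases with $\ell$ for $1\le\ell\le u$. So by \eqref{rho} and \eqref{pairs}, the SSP-LFR rate is at most
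\[
6(u+1)(240b/u)^u\le\tfrac12(Lb/u)^u .
\]
By Vandermonde's identity and $rj=ub$,
\[
\binom{r+Lj}r\ge\binom ru\binom{Lj}u\ge\Big(\frac ru\Big)^u\Big(\frac{Lj}u\Big)^u=(Lb/u)^u .
\]
Since $Lj\le i-1$, the minimality of $i$ gives $\binom{r+Lj}r<2R$. The rate is therefore less than $R$. By \eqref{pairs} and $N\ge iR$, the memory is at most
\[
\frac{5N}{2j}+7R\le(5L+7)\frac Ni .
\]
Thus $c_0=9L$ suffices. \hfill$\square$

\end{document}
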